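# Exact Output Asymptotics for Trained Deep ResNets, Uniformly in the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ResNets with $L$ two-layer residual blocks of width $M$ and embedding dimension $D$, trained in the Maximal Local Update (MLU) parameterisation. Gibson and Reisinger showed that, after a fixed number of clipped gradient steps, the outputs lie within $O\big(\frac1L+\frac1{\sqrt{LM}}+\frac D{LM}\big)$ of their infinite-depth limit. We sharpen this bound to an asymptotic expansion. Up to a remainder of lower order, the error equals $\frac{\mathfrak a}L+\frac{D\mathfrak b}{LM}+\frac{G}{\sqrt{LM}}$, where $\mathfrak a,\mathfrak b$ are explicit deterministic functionals of the limit and $G$ is asymptotically Gaussian. The expansion holds whenever $D\le(LM)^{1-\kappa}$, with or without clipping, for all sub-Gaussian initialisations and for smooth non-convex losses. Its constants depend on the training run only through the elapsed time and a bound on the limit. As a result, the rate extends to gradient flow and holds uniformly over inputs, with no logarithm of $D$ or of the number of steps.

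**Keywords:** Deep Residual Networks, Scaling Limits, Finite-Size Corrections, Gradient Flow, Leave-One-Out

## 1 Introduction

Convergence rates towards infinite-size limits have been proposed as a guide for dividing a parameter budget between depth, width and embedding dimension [3, 5]. An upper bound answers only part of this question. It does not say which errors are systematic and which vary with the random seed, or whether two errors can cancel. It also says little about training with many small steps if its constant grows with their number. We address both issues for the outputs of ResNets.

With $N=LM$ neurons, the network computes
$$h_0=W_{\rm in}x,\qquad h_l=h_{l-1}+\frac1N\sum_{i\text{ in layer }l}v_i\,\rho(\langle u_i,h_{l-1}\rangle),\qquad y=W_{\rm out}^\top h_L .$$
In the MLU parameterisation [2], the entries of $u_i,v_i\in\mathbb R^D$ and the Euclidean norms of the hidden states are of order one. As $L\to\infty$, the trained network approaches a mean ODE, whose output we call $Y$.

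**Theorem 1 (Main Result, Informal).** *Let $D\le N^{1-\kappa}$. Train for a total time at most $T$, with arbitrary step sizes and batches, and suppose that the limiting model stays bounded. Then, with high probability, simultaneously for all steps and samples,*
$$y=Y+\frac{\mathfrak a}L+\frac DN\,\mathfrak b+\frac G{\sqrt N}+O\Big(\frac1{L^2}+N^{\varepsilon}\Big(\frac{D^2}{N^2}+\frac{\sqrt D}N\Big)\Big).$$
*The coefficients $\mathfrak a,\mathfrak b$ are deterministic, independent of $L$ and $M$, and bounded uniformly in $D$. The term $G$ is a normalised sum of $N$ independent centred variables.*

The coefficient $\mathfrak a$ is the Euler error in depth. The terms $G$ and $\mathfrak b$ are the first and second responses of the limit to the insertion of one neuron. The second response carries a factor $D$ because a neuron reads back, through weights of norm $\sqrt D$, a perturbation that it wrote with the same weights.

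### 1.1 Literature Review

Chizat [2] proved the rate $L^{-1}+\sqrt{D/N}$ for the hidden states. Chaintron, Chizat and Maass [3] treated the limit $D\to\infty$ and conjectured a faster rate for the outputs. They attributed its $D/N$ term, heuristically, to pairwise interactions between fluctuations. In [4] they removed clipping and the constraint $D\lesssim M$ and obtained bounds uniform in the sample size, for a fixed number of steps and at the slower rate.

The closest work is that of Gibson and Reisinger [5]. For $K$ clipped steps on a convex loss, their main theorem bounds the output error, with probability $1-\delta$, by
$$C_K\Big(\frac1L+\sqrt{\frac{\log(e(K+1)/\delta)}{N}}+\frac DN\Big).$$
It assumes $D\lesssim M\wedge LM^{2/3}$, which forces $D\lesssim N^{3/4}$. It also requires a Stein kernel, and non-Gaussian weights cost an extra $\sqrt{\log D}$. The constant depends on $K$ and on the number of samples. Gradient flow and uniformity over inputs are left open there. We adopt their description of a neuron as a function of the history of its layer.

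Feng and Lu [6] proved a functional central limit theorem for gradient flow with blocks of fixed dimension, a regime in which both of our bias terms are negligible. Bordelon and Pehlevan [1] computed finite-width corrections for mean-field networks by non-rigorous perturbation theory.

Our expansion is of von Mises type [12]. The leave-one-out linearisation follows El Karoui [9], and running leave-one-out copies along an iteration is an idea of Zhong and Boumal [13] and Ma et al. [11]. We also use the dyadic decomposition of Rademacher and Menshov and the stochastic domination notation of [10].

### 1.2 The Expansion and the Shape of the Network

For the shape $D\asymp M\asymp L^2$ singled out in [3, 5], the known bound is $O(L^{-1})$. Theorem 1 gives
$$y-Y=\frac1L\Big(\mathfrak a+\frac DM\mathfrak b\Big)+O_{\mathbb P}(L^{-3/2}).$$
The leading error is therefore deterministic given the embeddings. Doubling the depth halves both biases, so one Richardson step removes them together. When $\mathfrak a$ and $\mathfrak b$ have opposite signs, they also cancel at one aspect ratio $D/M$. As in the main theorem of [5], we always compare with the mean ODE having the same $D$ and the same initial embeddings.

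### 1.3 Our Contributions

- *Exact asymptotics.* We identify all three terms of the rate and prove a central limit theorem with $D$ almost as large as $N$ (Theorems 3 and 4). An example shows that the rate is attained, and also that its two biases can cancel (Proposition 7).
- *Uniformity.* The constants do not depend on the number of steps or samples, subject to a mild covering condition. This gives the fast rate for gradient flow, uniformly over inputs (Corollary 5).
- *Extrapolation.* Combining two depths improves the error from $L^{-1}$ to $L^{-3/2}$ when $D\asymp M\asymp L^2$ (Corollary 6).

Our hypotheses do not cover every case of [5]. We treat failure probabilities down to any fixed power of $1/N$, whereas [5] allows $\exp(-c(D\wedge M^{1/3}))$. We also replace convexity and Hessian stability by derivative bounds on the loss, and keep the read-out learning rate bounded. The expansion needs two more derivatives than the rate.

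## 2 ResNets near Infinity

Write $N=LM$ and $\gamma=\sqrt{D/N}$. The Euclidean norm is $|\cdot|$, and $\partial^m$ is the $m$-th Fréchet derivative. Fix $\Lambda,T,B\ge1$, $\kappa\in(0,1)$ and $r\in\{2,4\}$. Constants $C$ depend only on these numbers unless stated otherwise. As in [4], we use Euclidean normalisation: dividing the weights, hidden states and adjoint variables of [5] by $\sqrt D$ gives our variables.

### 2.1 Parameter Initialisation

Neuron $i\le N$ lies in layer $l(i)$, and each layer has $M$ neurons.

**Assumption 1.** The initial weights $\theta_i=(u_i,v_i)\in\mathbb R^{2D}$ are independent copies of a vector $\theta$ with $\mathbb E\exp(\langle\theta,e\rangle^2/\Lambda^2)\le2$ for all unit vectors $e$.

The coordinates of $\theta$ may be dependent or discrete. The initial embeddings $W_{\rm in},W_{\rm out}$ and the batches are deterministic. Random ones, independent of the $\theta_i$, are handled by conditioning.

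### 2.2 Model Set-Up

Let $(\mathcal X,d_{\mathcal X})$ be a finite metric space of samples, where $\xi\in\mathcal X$ has input $x_\xi$ and loss $\ell_\xi$. Step $k<K$ uses a step size $\eta_k>0$ and a batch $\pi_k$, which is a probability vector on $\mathcal X$. Samples of weight zero serve as test points. Put $t_k=\sum_{j<k}\eta_j$ and assume $t_K\le T$.

We index variables by $\alpha=(k,\xi)\in\mathcal I:=\{0,\dots,K\}\times\mathcal X$. Set $\mu_\alpha=\eta_k\pi_k(\xi)$, with $\mu_\alpha=0$ if $k=K$. Write $\beta<\alpha$ when $\beta$ has an earlier step than $\alpha$. Let
$$d\big((k,\xi),(k',\xi')\big)=|t_k-t_{k'}|+d_{\mathcal X}(\xi,\xi'),$$
and let $\operatorname{Lip}$ denote Lipschitz constants for this metric.

With $p_{i,\alpha}=\langle u_{i,\alpha},h_{l(i)-1,\alpha}\rangle$ and $q_{i,\alpha}=\langle v_{i,\alpha},a_{l(i),\alpha}\rangle$, the forward and backward passes are
$$\begin{aligned}h_{0,\alpha}&=W_{{\rm in},\alpha}x_\alpha,& h_{l,\alpha}&=h_{l-1,\alpha}+\tfrac1N\textstyle\sum_{l(i)=l}v_{i,\alpha}\rho(p_{i,\alpha}),\\ a_{L,\alpha}&=W_{{\rm out},\alpha}\nabla\ell_\alpha(y_\alpha),& a_{l-1,\alpha}&=a_{l,\alpha}+\tfrac1N\textstyle\sum_{l(i)=l}u_{i,\alpha}\rho'(p_{i,\alpha})q_{i,\alpha},\end{aligned}\tag{1}$$
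where $y_\alpha=W_{{\rm out},\alpha}^\top h_{L,\alpha}$. The parameters are
$$u_{i,\alpha}=u_i-\sum_{\beta<\alpha}\mu_\beta h_{l(i)-1,\beta}\,\rho'(p_{i,\beta})\operatorname{cl}(q_{i,\beta}),\qquad v_{i,\alpha}=v_i-\sum_{\beta<\alpha}\mu_\beta a_{l(i),\beta}\,\rho(p_{i,\beta}),\tag{2}$$
$$W_{{\rm in},\alpha}=W_{\rm in}-\eta_{\rm in}\sum_{\beta<\alpha}\mu_\beta a_{0,\beta}x_\beta^\top,\qquad W_{{\rm out},\alpha}=W_{\rm out}-\eta_{\rm out}\sum_{\beta<\alpha}\mu_\beta h_{L,\beta}\nabla\ell_\beta(y_\beta)^\top.\tag{3}$$

**Assumption 2.** We have $\rho\in C^{r+1}$ and $\operatorname{cl}\in C^r$. Their values at $0$, and their derivatives of positive order up to $r+1$ and $r$ respectively, are bounded by $\Lambda$.

The choice $\operatorname{cl}=\mathrm{id}$ is allowed and gives unclipped training.

**Assumption 3.** The maps $\xi\mapsto x_\xi$ and $\xi\mapsto W_{\rm in}x_\xi$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. The columns of $W_{\rm out}$ have norm at most $\Lambda$, and $0\le\eta_{\rm in},\eta_{\rm out}\le\Lambda$. For every $\epsilon\in(0,1]$, the space $\mathcal X$ is covered by $(N/\epsilon)^\Lambda$ balls of radius $\epsilon$.

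The covering condition admits any number of samples in a bounded set of fixed dimension. With the discrete metric, it also admits $N^\Lambda$ arbitrary samples in any dimension.

**Histories and states.** A *history* is a family $z=(h_\alpha,a_\alpha)_\alpha\in\mathcal H:=(\mathbb R^{2D})^{\mathcal I}$, with $|z|_\infty=\max_\alpha|h_\alpha|\vee|a_\alpha|$. Training a neuron from $\theta$ along $z$ by (2) defines
$$f(\theta,z)_\alpha=\big(v_\alpha\rho(p_\alpha),\,u_\alpha\rho'(p_\alpha)q_\alpha\big),\qquad F(z)=\mathbb Ef(\theta,z),\qquad \mathring f=f-F.$$
Similarly, (3) defines maps $h_0=\iota(a_0)$, $a_L=\tau(h_L)$ and $y=\mathsf y(h_L)$.

A *state* is a sequence $Z=(h_l,a_l)_{l=0}^L$ of histories, with $|Z|_\infty$ and $\operatorname{Lip}Z$ maximised over depth. We write $\mathsf y(Z)=\mathsf y(h_L)$. Layer $l$ reads the history $P_lZ=(h_{l-1},a_l)$ and writes through $J_l(h,a)=(h\mathbf 1_{l'\ge l},\,a\mathbf 1_{l'<l})_{l'}$. Let
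$$\mathcal F(Z)=\big(\iota(a_0),\tau(h_L)\big)+\frac1L\sum_lJ_lF(P_lZ),\tag{4}$$
where the first term is constant in depth. The entire training run solves
$$Z=\mathcal F(Z)+\frac1N\sum_iJ_{l(i)}\mathring f(\theta_i,P_{l(i)}Z).\tag{5}$$
This system is triangular: at each step one solves for $h$ upwards and then for $a$ downwards. It therefore has exactly one solution, even after some summands are deleted. Deleting all of them gives the infinitely wide network $\bar Z=\mathcal F(\bar Z)$.

### 2.3 Output Geometry

Outputs carry the norm $|y|_\infty=\max_c|y^c|$, and we measure random errors in $|y|_{\bar2}=|y|/\sqrt{d_{\rm out}}$.

**Assumption 4.** The map $\nabla\ell_\xi:(\mathbb R^{d_{\rm out}},|\cdot|_\infty)\to(\mathbb R^{d_{\rm out}},|\cdot|_1)$ is $C^r$. Its value at $0$ and its derivatives of orders $1,\dots,r$ are bounded by $\Lambda$. Its value and first derivative at $y$ are $\Lambda(1+|y|_\infty)$-Lipschitz in $\xi$.

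This holds uniformly in $d_{\rm out}$ for the mean squared error with bounded targets and for cross-entropy. For the former, $|y-y'|_{\bar2}$ is the pseudometric $d_\ell$ of [5]. For the latter, the Hessian is at most $e^{2R}d_{\rm out}^{-1}I$ on $\{|y|_\infty\le R\}$, so $d_\ell\le e^R|y-y'|_{\bar2}$ there. The outputs are bounded on the events constructed below, so our bounds also hold in $d_\ell$ for both losses.

### 2.4 Limiting Models

A *continuous state* is a bounded Borel map $Z=(H,A):[0,1]\to\mathcal H$, and $\mathsf y(Z)=\mathsf y(H(1))$. With $J_s(h,a)(t)=(h\mathbf 1_{t>s},a\mathbf 1_{t<s})$, put
$$\mathcal F_\infty(Z)=\big(\iota(A(0)),\tau(H(1))\big)+\int_0^1J_sF(Z(s))\,ds.\tag{6}$$
The mean ODE is the solution of $Z^\infty=\mathcal F_\infty(Z^\infty)$, and $Y=\mathsf y(Z^\infty)$.

**Assumption 5.** $|Z^\infty|_\infty\le B$.

**Proposition 2.** *Under Assumptions 1–4, $Z^\infty$ exists and is unique, and $B$ can be chosen as follows.*

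1. *In all cases, depending only on $\Lambda,T,K$.*
2. *Depending only on $\Lambda$, if $t_K\le T_0(\Lambda)$.*
3. *Depending only on $\Lambda,T$, if the step size and batch are constant, $\ell_\xi\ge0$, $\ell_\xi(0)\le\Lambda$, and either $\operatorname{cl}=\mathrm{id}$, or the batch is a single sample and $q\operatorname{cl}(q)\ge0$.*

The proof is in Appendix B.

**The coefficients.** Lemmas 10 and 11 show that $\mathsf R_\infty=(I-\partial\mathcal F_\infty(Z^\infty))^{-1}$ and $\mathsf R=(I-\partial\mathcal F(\bar Z))^{-1}$ are bounded. Define
$$\mathsf w^\infty_s=\partial\mathsf y(Z^\infty)\mathsf R_\infty J_s,\qquad\mathsf w_l=\partial\mathsf y(\bar Z)\mathsf RJ_l,\qquad \mathfrak a=-\frac12\int_0^1\mathsf w_s^\infty\,\partial F(Z^\infty(s))\big[F(Z^\infty(s))\big]ds.\tag{7}$$

Next, insert a centred neuron of mass $\lambda$ at depth $s\in(0,1)$:
$$Z^\lambda=\mathcal F_\infty(Z^\lambda)+\lambda J_s\mathring f(\theta,Z^\lambda(s)).\tag{8}$$
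The implicit function theorem gives a $C^2$ solution near $\lambda=0$, with derivative $X=\mathsf R_\infty J_s\mathring f(\theta,Z^\infty(s))$ at $0$. The first two derivatives of $\mathsf y(Z^\lambda)$ at $0$ are
$$\begin{aligned}\dot Y(s,\theta)&=\mathsf w^\infty_s\mathring f(\theta,Z^\infty(s)),\\ \ddot Y(s,\theta)&=\partial^2\mathsf y[X,X]+\partial\mathsf y\,\mathsf R_\infty\partial^2\mathcal F_\infty[X,X]+2\mathsf w_s^\infty\partial\mathring f(\theta,Z^\infty(s))[X(s)],\end{aligned}\tag{9}$$
where $\mathsf y$ and $\mathcal F_\infty$ are differentiated at $Z^\infty$. Coordinatewise, set
$$\mathfrak b=\frac1{2D}\int_0^1\mathbb E\ddot Y(s,\theta)\,ds,\qquad \sigma^2=\int_0^1\mathbb E\dot Y(s,\theta)^2ds,\tag{10}$$
$$G=\frac1{\sqrt N}\sum_ig_{l(i)}(\theta_i),\qquad g_l(\theta)=\mathsf w_l\mathring f(\theta,P_l\bar Z).\tag{11}$$

### 2.5 Statement of the Main Theorems

Fix $b\ge1$ and $\varepsilon>0$. In the statements below, $C$ and $L_0$ depend only on $\Lambda,T,B,\kappa,b,\varepsilon$. The shape constraint is
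$$L\ge L_0,\qquad D\le N^{1-\kappa}.\tag{12}$$
Let $\mathcal X_0\subseteq\mathcal X$ be covered by $(2/\epsilon)^\Lambda$ balls of radius $\epsilon$ for every $\epsilon\in(0,1]$, and put $\mathcal I_0=\{0,\dots,K\}\times\mathcal X_0$. For bounded data of fixed dimension, one may take $\mathcal X_0=\mathcal X$.

**Theorem 3 (Rate and Fluctuations).** *Suppose that Assumptions 1–5 hold with $r=2$, together with (12). There are deterministic vectors $\mathfrak m_\alpha$, with $|\mathfrak m_\alpha-Y_\alpha|_\infty\le C(1/L+D/N)$, for which the following hold.*

1. *With probability at least $1-N^{-b}$,*
$$\max_{\alpha\in\mathcal I}\Big|y_\alpha-\mathfrak m_\alpha-\frac{G_\alpha}{\sqrt N}\Big|_{\bar2}\le N^\varepsilon\frac{\sqrt D}N.\tag{13}$$
2. *For $N^{-b}\le\delta\le1$, with probability at least $1-\delta$, we have $\max_{\mathcal I_0}|G_\alpha|_{\bar2}\le C\sqrt{\log(e/\delta)}$ and*
$$\max_{\alpha\in\mathcal I_0}|y_\alpha-Y_\alpha|_{\bar2}\le C\Big(\frac1L+\sqrt{\frac{\log(e/\delta)}{LM}}+\frac D{LM}\Big).\tag{14}$$
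3. *Consider any sequence of problems with the same constants, and of indices $\alpha,c$, along which $L\to\infty$ and $\sigma_\alpha^c\to\sigma_*$. Then $\sqrt N(y^c_\alpha-\mathfrak m_\alpha^c)$ converges in law to $\mathcal N(0,\sigma_*^2)$.*

**Theorem 4 (Main Theorem).** *Suppose that Assumptions 1–5 hold with $r=4$, together with (12). Then $|\mathfrak a_\alpha|_\infty+|\mathfrak b_\alpha|_\infty\le C$ and, with probability at least $1-N^{-b}$,*
$$\max_{\alpha\in\mathcal I}\Big|y_\alpha-Y_\alpha-\frac{\mathfrak a_\alpha}L-\frac{D\,\mathfrak b_\alpha}{LM}-\frac{G_\alpha}{\sqrt{LM}}\Big|_{\bar2}\le\frac C{L^2}+N^\varepsilon\Big(\frac{D^2}{N^2}+\frac{\sqrt D}N\Big).\tag{15}$$

**Corollary 5 (Gradient Flow).** *In case 3 of Proposition 2, $Y$ converges uniformly on $[0,T]\times\mathcal X_0$ as the step size tends to zero. Under (12), the bound (14) holds between this limit and the network trained in continuous time, with the supremum over $[0,T]\times\mathcal X_0$.*

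Since the constants do not depend on the cardinality of $\mathcal X_0$, taking increasing finite subsets extends these bounds to a whole ball of test inputs of fixed dimension.

**Corollary 6 (Extrapolation in Depth).** *Under the assumptions of Theorem 4, let $y^{(L)}$ and $y^{(2L)}$ be the outputs of networks that differ only in depth. For $N^{-b}\le\delta\le1$, with probability at least $1-\delta$,*
$$\max_{\mathcal I_0}\big|2y^{(2L)}_\alpha-y^{(L)}_\alpha-Y_\alpha\big|_{\bar2}\le C\Big(\frac1{L^2}+\sqrt{\frac{\log(e/\delta)}N}+N^\varepsilon\frac{D^2}{N^2}\Big).$$

**Proposition 7 (Sharpness and Cancellation).** *In the one-step example of Appendix C, with step size $\eta$ and parameter $c\ne0$,*
$$\mathfrak a_1=\eta ce^c,\qquad\mathfrak b_1=-4\eta\,\frac{(c-1)e^c+1}{c^2}+O(1/D).$$
*Let $L\to\infty$, with $D\le N^{1-\kappa}$ and $D$ above a sufficiently large constant.*

1. *If $c<0$, then $\max_{k\le1}|y_k-Y_k|$ has exact order $1/L+D/N+N^{-1/2}$ in probability.*
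2. *If $c>0$, $D=L^2$ and $M=\lfloor4D((c-1)e^c+1)/(c^3e^c)\rfloor$, then it is $O_{\mathbb P}(L^{-3/2})$.*

### 2.6 Sketch Proof

**A fixed point for the whole run.** We invert the linearised mean equation once, over all steps. Its inverse is bounded in terms of $T$, so no constant is lost at each step. The error $\Delta=Z-\bar Z$ then solves $\Delta=\Phi(\Delta)$, where $\Phi(0)$ and $\partial\Phi(0)$ have size $\gamma$.

**Decoupling.** The map $\Phi$ contracts at perturbations that have small projections on every neuron. We show that its iterates have this property by comparing them with copies in which one neuron is replaced by its mean.

**Fluctuation and bias.** The influence of neuron $i$ on an output is $g_{l(i)}(\theta_i)/N$ up to $\gamma/N$, and a martingale inequality gives (13). For the bias, we expand this influence one order further. The additional term has conditional mean zero given $\theta_i$, so no error of order $\gamma^3$ survives.

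**Proof layout.** Section 3 treats the mean equations, Section 4 the random ones, and Section 5 combines them.

## 3 How Perturbations Propagate over Training

### 3.1 The Response of One Neuron

Define linear maps between $\mathbb R^{2D}$ and $\mathbb R^2\times\mathbb R^{2D}$ by
$$\mathsf T_\theta(h,a)=(\langle u,h\rangle,\langle v,a\rangle,h,a),\qquad\mathsf S_\theta(c_1,c_2,c_3,c_4)=(c_1v+c_3,\ c_2u+c_4).$$
By Assumption 1, for deterministic $x\in\mathbb R^{2D}$ and $n\ge2$,
$$\|\mathsf T_\theta x\|_{L^n}+\|\mathsf S_\theta^\top x\|_{L^n}\le C\sqrt n\,|x|,\qquad\big\|\|\mathsf T_\theta\|+\|\mathsf S_\theta\|\big\|_{L^n}\le C\sqrt{nD}.\tag{16}$$

For $e=(p^0,q^0,h,a)$ and a displacement $\vartheta=(\tilde u,\tilde v)$, put $p=p^0+\langle\tilde u,h\rangle$, $q=q^0+\langle\tilde v,a\rangle$ and
$$V(\vartheta,e)=-\big(h\rho'(p)\operatorname{cl}(q),\,a\rho(p)\big),\qquad U(\vartheta,e)=\big(\rho(p),\,\rho'(p)q,\,\tilde v\rho(p),\,\tilde u\rho'(p)q\big).$$
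Then (2) factorises as
$$f(\theta,z)=\mathsf S_\theta\Gamma(\mathsf T_\theta z),\qquad\Gamma(e)_\alpha=U(\vartheta_\alpha,e_\alpha),\qquad\vartheta_\alpha=\sum_{\beta<\alpha}\mu_\beta V(\vartheta_\beta,e_\beta),\tag{17}$$
where $\Gamma$ does not depend on $\theta$.

Given $\alpha,\beta$ with steps $k\le k'$, let $\mu_{\alpha\beta}=\mu_{\beta\alpha}$ be the sum of $\mu$, unit masses at $\alpha$ and $\beta$, and the restriction of $\mu$ to the steps in $[k,k')$ normalised to mass one. The last term is omitted if $k=k'$. The total mass is at most $T+3$. Write $[\cdot]_n$ for the $L^n(\mu_{\alpha\beta})$ norm, with $\beta=\alpha$ when only one index occurs. Let $\mathcal E(e)$ stand for a factor $C\exp(C\int|e|\,d\mu)$.

**Lemma 8.** *Let the $(h,a)$ part of $e$ be bounded by $B+2$, and put $\mathfrak d=d(\alpha,\beta)+|e_\alpha-e_\beta|$.*

*(a) For $1\le m\le r$ and $\sum_{j=0}^m1/n_j\le1$,*
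$$|\partial^m\Gamma(e)[e^1,\dots,e^m]_\alpha|\le\mathcal E(e)(1+[e]_{n_0})^C\prod_{j=1}^m[e^j]_{n_j}.$$

*(b) $|\partial\Gamma(e)[e']_\alpha|\le\mathcal E(e)(1+|e_\alpha|)\int(1+|e|)|e'|\,d\mu_{\alpha\alpha}$.*

*(c) $|\Gamma(e)_\alpha|\le C(1+[e]_1)^C$ and $|\Gamma(e)_\alpha-\Gamma(e)_\beta|\le C(1+[e]_1)^C\mathfrak d$.*

*(d) $|\partial\Gamma(e)[e']_\alpha-\partial\Gamma(e)[e']_\beta|\le\mathcal E(e)(1+[e]_2)^C(\mathfrak d\,[e']_2+|e'_\alpha-e'_\beta|)$.*

*For the first and third components of $\Gamma$, only the increments of $(p^0,h)$ enter (c) and (d).*

*Proof.* On the convex set $|h|\vee|a|\le B+2$, Assumption 2 gives, for $0\le m\le r$,
$$|V|+\|\partial_\vartheta V\|\le C(1+|e|+|\vartheta|),\qquad\|\partial^mV\|+\|\partial^mU\|\le C(1+|e|)(1+|\vartheta|)^6.$$
By Grönwall's inequality, $\max_\alpha|\vartheta_\alpha|\le C(1+\int|e|\,d\mu)$.

Differentiating (17) $m$ times gives a linear recursion for $\partial^m\vartheta$, with coefficients $\mu_\beta\partial_\vartheta V$ and propagator bounded by $\mathcal E(e)$. Each forcing term is a derivative of $V$ applied to some of the $e^j_\beta$ and to lower derivatives of $\vartheta_\beta$. Every direction occurs once, and there is a single factor $1+|e_\beta|$. Hölder's inequality and induction on $m$ therefore bound $\partial^m\vartheta$, at every index, by the right side of (a). For $m=1$ the bound is $\mathcal E(e)\int(1+|e|)|e'|\,d\mu$. The chain rule for $U$ gives (a) and (b).

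Summing the recursions over the steps between $\alpha$ and $\beta$ gives
$$|\vartheta_\alpha-\vartheta_\beta|\le C(1+[e]_1)\,d(\alpha,\beta),\qquad|\partial\vartheta_\alpha[e']-\partial\vartheta_\beta[e']|\le\mathcal E(e)(1+[e]_2)^C[e']_2\,d(\alpha,\beta).$$
The mean value theorem for $U$ and $\partial U$ proves (c) and (d). The first and third components of $U$ do not involve $(q^0,a)$, which gives the last claim. ∎

**Lemma 9.** *Let $\Psi\in\{F,\iota,\tau,\mathsf y\}$, $|z|_\infty\le B+2$ and $\mathfrak d=d(\alpha,\beta)+|z_\alpha-z_\beta|$. Then $\Psi$ is $C^r$, and*
$$|\partial^m\Psi(z)[z^1,\dots,z^m]_\alpha|\le C\prod_j[z^j]_5\qquad(0\le m\le r),\tag{18}$$
$$|\Psi(z)_\alpha-\Psi(z)_\beta|\le C\mathfrak d,\qquad|\partial\Psi(z)[z']_\alpha-\partial\Psi(z)[z']_\beta|\le C(\mathfrak d|z'|_\infty+|z'_\alpha-z'_\beta|).\tag{19}$$
*For $\iota$ and the forward component of $F$, no adjoint increments enter (19).*

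*Moreover, let $n\ge2$, let $\Omega$ be a random variable with $\|\Omega\|_{L^{n/(n-1)}}\le1$, and put $z^\Omega=\mathbb E[\Omega\mathring f(\theta,z)]$. Then $|z^\Omega|_\infty\le Cn^C$ and $\operatorname{Lip}z^\Omega\le Cn^C(1+\operatorname{Lip}z)$. For $n=2$, the map $z\mapsto z^\Omega$ is $C$-Lipschitz.*

*Proof.* Test (17) against a unit vector $x$. By (16) and Minkowski's inequality, $|\mathsf S_\theta^\top x|$ and $\int|\mathsf T_\theta z|\,d\mu$ are sub-Gaussian, and $\|[\mathsf T_\theta z^j]_5\|_{L^n}\le C\sqrt n[z^j]_5$. In particular, $\mathcal E(\mathsf T_\theta z)$ has bounded moments of every order. Lemma 8, with all $n_j=5$, and Hölder's inequality give the claims on $F$ and $z^\Omega$. The growth in $n$ is polynomial because (c) has no exponential factor. Differentiation under the expectation is justified by the integrable majorant $Ce^{C|\theta|}$.

The claims on the affine map $\iota$ follow from Assumption 3. For $\tau$ and $\mathsf y$, let $\|W\|$ be the largest column norm, so that $|W^\top h|_\infty\le\|W\||h|$ and $|Wg|\le\|W\||g|_1$. The recursion for $W_{{\rm out},\alpha}$ has linear growth, so it stays bounded. Its velocity and read-outs then have bounded derivatives, and those of order at most one are Lipschitz in the sample. The proof of Lemma 8 applies with every prefactor replaced by $C$. ∎

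### 3.2 The Linear Response of the Mean Network

**Lemma 10.** *Let $\mathcal G\in\{\mathcal F,\mathcal F_\infty\}$ and $|Z|_\infty\le B+1$. The equation $X=\partial\mathcal G(Z)X+X'$ has a unique solution, and $|X|_\infty\le C|X'|_\infty$. If also $Z=\mathcal G(Z)$, then $\operatorname{Lip}Z\le C$ and $\operatorname{Lip}X\le C(|X'|_\infty+\operatorname{Lip}X')$.*

*Proof.* The equation at $\alpha$ involves only $\alpha$ and earlier indices, and its forward part does not involve the adjoint at $\alpha$. It is therefore solved step by step, through one forward and one backward linear equation in depth.

Let $x_k$ be the supremum of $|X|$ at step $k$. By (18) and Grönwall's inequality in depth, first forwards and then backwards,
$$x_k^5\le C|X'|_\infty^5+C\sum_{j<k}\eta_jx_j^5 .$$
Grönwall's inequality in $k$ gives the first claim. For the others, subtract the equations at $\alpha$ and $\beta$, apply (19), and use the same two inequalities in depth. ∎

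### 3.3 Discretisation in Depth

Let $\Pi$ restrict continuous states to the grid $\{l/L\}$, and put $I_l=((l-1)/L,l/L)$. Let $\|X\|_{\rm BV}$ be $|X|_\infty$ plus the total variation of $s\mapsto X(s)\in\mathcal H$.

**Lemma 11.** *The following hold for $L\ge L_0$.*

*(a) $|\bar Z-\Pi Z^\infty|_\infty\le C/L\le1$.*

*(b) $\|\mathsf R_\infty X\|_{\rm BV}\le C\|X\|_{\rm BV}$ and $|\Pi\mathsf R_\infty X-\mathsf R\Pi X|_\infty\le C\|X\|_{\rm BV}/L$. For $1\le m<r$,*
$$\big|\Pi\partial^m\mathcal F_\infty(Z^\infty)[X^{\otimes m}]-\partial^m\mathcal F(\bar Z)[(\Pi X)^{\otimes m}]\big|_\infty\le C\|X\|_{\rm BV}^m/L.$$

*(c) $|\mathfrak a|_\infty\le C$ and $|\mathsf y(\bar Z)-Y-\mathfrak a/L|_\infty\le C/L^2$.*

*Proof.* Writing $F=(F^h,F^a)$, we have $\partial_sZ^\infty=(F^h,-F^a)(Z^\infty)$. Thus $Z^\infty$ has three bounded derivatives in depth. At the midpoint $s_l$ of $I_l$,
$$P_l\Pi Z^\infty=Z^\infty(s_l)-\tfrac1{2L}F(Z^\infty(s_l))+O(L^{-2}).$$
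Since $\Pi J_s=J_l$ for $s\in I_l$, the midpoint rule gives
$$\mathcal F(\Pi Z^\infty)-\Pi Z^\infty=\frac{\Pi\mathsf c}L+O(L^{-2}),\qquad\mathsf c=-\frac12\int_0^1J_s\,\partial F(Z^\infty(s))[F(Z^\infty(s))]\,ds.\tag{20}$$
By (18) and Lemma 10, the map
$$X\mapsto X+(I-\partial\mathcal F(\Pi Z^\infty))^{-1}\big(\mathcal F(\Pi Z^\infty+X)-\Pi Z^\infty-X\big)$$
is a contraction of a ball of radius $C/L$ into itself. This proves (a).

For $s\in I_l$, the difference $X(s)-P_l\Pi X$ is bounded by the variation of $X$ on the closure of $I_l$. Summing over $l$ and using (a) and (18) gives the display in (b).

The state $X'=\mathsf R_\infty X$ differs from $X$ by $\partial\mathcal F_\infty X'$, which is $C|X|_\infty$-Lipschitz in depth. This gives the variation bound. The case $m=1$ then yields $(I-\partial\mathcal F(\bar Z))\Pi X'=\Pi X+O(\|X\|_{\rm BV}/L)$, and applying $\mathsf R$ completes (b).

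Finally, Taylor's formula at $\bar Z$ turns (20) into $\bar Z-\Pi Z^\infty=\mathsf R\Pi\mathsf c/L+O(L^{-2})$. Since $\|\mathsf c\|_{\rm BV}\le C$, part (b) replaces $\mathsf R\Pi\mathsf c$ by $\Pi\mathsf R_\infty\mathsf c$. Expanding $\mathsf y$ proves (c). ∎

**Lemma 12.** *For $n\ge2$, every scalar coordinate of $g_l(\theta)$ and of $\mathsf RJ_l\mathring f(\theta,P_l\bar Z)$ has $L^n$ norm at most $Cn^C$. Moreover, for $s\in I_l$,*
$$\|g^c_{l,\alpha}-g^c_{l,\beta}\|_{L^n}\le Cn^Cd(\alpha,\beta),\qquad\|\mathsf w_l-\mathsf w_s^\infty\|+\|g_{l,\alpha}^c-\dot Y_\alpha^c(s,\cdot)\|_{L^2}\le C/L.$$

*Proof.* The bound on $\mathsf w_l-\mathsf w^\infty_s$ follows from Lemma 11(a) and (b), with $X=J_sz$. The other bounds follow by duality. Multiplying by $\Omega$ and taking expectations replaces $\mathring f(\theta,z)$ by the deterministic history $z^\Omega$, to which Lemmas 9 and 10 apply. ∎

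## 4 Monte Carlo Error

An event has *overwhelming probability* if, for every $b'$, it fails with probability at most $N^{-b'}$ for large $N$. We write $X\prec X'$, or $X=O_\prec(X')$, if $|X|\le N^{\varepsilon'}X'$ has overwhelming probability for every $\varepsilon'>0$. All thresholds depend only on $b',\varepsilon'$ and the fixed constants. This relation is preserved by products and by maxima over polynomially many indices.

### 4.1 A Norm Adapted to Narrow Layers

When $M\ll D$, the supremum over depth controls the features poorly, because a perturbation can align with different neurons in each layer. We use a stronger norm. For a path $(X_l)_{l=0}^L$ in $\mathbb R^{2D}$, put
$$\|X\|_{\rm dy}^2=\mathfrak l\Big(|X_0|^2+\sum_I|X_I|^2\Big),\qquad\mathfrak l=2+\log_2L.$$
Here $I$ ranges over the dyadic intervals $(n2^j,(n+1)2^j]\subseteq(0,L]$ with $j\ge0$, and $X_I$ is the increment over $I$. This is a Hilbert norm. For states, set $\|X\|=\max_\alpha\|X_\alpha\|_{\rm dy}$.

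Each $X_l$ is a sum of at most $\mathfrak l$ of the terms $X_0,X_I$, and each layer lies in fewer than $\mathfrak l$ intervals. Hence
$$\max_l|X_l|\le\|X\|_{\rm dy}\le\mathfrak l\Big(|X_0|+\sum_l|X_l-X_{l-1}|\Big).\tag{21}$$
By (18), (21) and $\mathsf R=I+\partial\mathcal F(\bar Z)\mathsf R$, the operators $J_l$, $\partial^m\mathcal F$ and $\mathsf R$ have norm $\prec1$.

Put $\mathsf T_j=\mathsf T_{\theta_j}P_{l(j)}$ and $\mathsf S_j=J_{l(j)}\mathsf S_{\theta_j}$. With overwhelming probability, for all paths $X$ and vectors $c_j$,
$$\sum_j|\mathsf T_jX|^2\le CN\|X\|_{\rm dy}^2,\qquad\Big\|\sum_j\mathsf S_jc_j\Big\|_{\rm dy}^2\le C\mathfrak l^2N\sum_j|c_j|^2.\tag{22}$$
Indeed, (P1) of Appendix A gives $\sum_j(|\mathsf T_{\theta_j}x|^2+|\mathsf S_{\theta_j}^\top x|^2)\le CN|x|^2$ for all $x$. The first bound follows by summing
$$\max_l|\mathsf T_{\theta_j}X_l|^2\le\mathfrak l\Big(|\mathsf T_{\theta_j}X_0|^2+\sum_I|\mathsf T_{\theta_j}X_I|^2\Big)$$
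over $j$. For the second, duality bounds the squared increment over $I$ by $CN\sum_{l(j)\in I}|c_j|^2$, and the squared initial value by $CN\sum_j|c_j|^2$.

We measure what individual neurons see by
$$|X|_j=\|X\|+\max_\alpha|\mathsf T_jX_\alpha|,\qquad|X|_*=\max_j|X|_j,\qquad|X|_{*i}=\max_{j\ne i}|X|_j.$$
By (16), $|X|_*\prec\sqrt D\|X\|$ for all $X$ at once.

Call a random family *tame* if, for some constant $C$, with overwhelming probability $|X_\alpha-X_\beta|_\infty\le N^Cd(\alpha,\beta)+CN^{-4}$ for all $\alpha,\beta$. By Assumption 3, its maximum over $\mathcal I$ reduces, up to $CN^{-4}$, to a maximum over a net of polynomial size. Applying (16) conditionally on such a net shows that
$$|X|_i\prec\|X\|+N^{-3}\qquad\text{if $X$ is tame and independent of }\theta_i.\tag{23}$$

### 4.2 The Fixed-Point Map

Define
$$Q(X)=\mathsf R\big(\mathcal F(\bar Z+X)-\bar Z-\partial\mathcal F(\bar Z)X\big),\qquad\chi_j(X)=\tfrac1N\mathsf RJ_{l(j)}\mathring f\big(\theta_j,P_{l(j)}(\bar Z+X)\big),$$
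and set $\Phi=Q+\sum_j\chi_j$ and $\Phi^i=\Phi-\chi_i$. By (5), the unique fixed point of $\Phi$ is $\Delta=Z-\bar Z$. The unique fixed point $\Delta^i$ of $\Phi^i$ is independent of $\theta_i$. Finally, put $\zeta_j=\chi_j(0)$, $\Xi=\sum_j\zeta_j$ and $\Xi^i=\Xi-\zeta_i$.

**Lemma 13.** *The following bounds hold, each simultaneously for all states appearing in it.*

*(a) For $0\le m\le r$ and $|X|_i\le1$,*
$$\|\partial^m\chi_i(X)[X^1,\dots,X^m]\|\prec\frac{\sqrt D}N\prod_n|X^n|_i.$$
*If $w$ is a random linear functional independent of $\theta_i$, then*
$$|w\,\partial^m\chi_i(X)[X^1,\dots,X^m]|\prec\frac{\|w\|}N\prod_n|X^n|_i.$$

*(b) For $2\le m\le r$, a non-empty set $\mathcal J$ of neurons and $\max_{j\in\mathcal J}|X|_j\le1$, we have $\|\partial^mQ(X)\|\prec1$ and*
$$\Big\|\sum_{j\in\mathcal J}\partial^m\chi_j(X)[X_j^1,\dots,X_j^{m-1},X']\Big\|\prec\|X'\|\max_{j\in\mathcal J}\prod_n|X^n_j|_j.$$

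*(c) For $|X|_*\le1$, $\operatorname{Lip}\Phi(X)+\operatorname{Lip}\Phi^i(X)\prec N^C(1+\operatorname{Lip}X)$.*

*(d) $\|\Xi\|+\|\partial\Phi(0)\|\prec\gamma$.*

*Proof.* Let $\bar e_j=\mathsf T_j\bar Z$. Since $\operatorname{Lip}\bar Z\le C$, a net gives $|\bar e_j|_\infty\prec1$. Also $\mathcal E(\bar e_j)\prec1$, because all its moments are bounded. Both properties persist after adding $\mathsf T_jX$ with $|X|_j\le1$. All prefactors in Lemma 8 are therefore $\prec1$.

*(a)* A functional on $\mathcal H$ has the form $\mathsf wz=\sum_\alpha\langle\mathsf w^\alpha,z_\alpha\rangle$ with $\sum_\alpha|\mathsf w^\alpha|\le\|\mathsf w\|$. If it is independent of $\theta_i$, then (16) and Minkowski's inequality give $\sum_\alpha|\mathsf S_{\theta_i}^\top\mathsf w^\alpha|\prec\|\mathsf w\|$. Thus, at any $z$ where the prefactors of Lemma 8 are $\prec1$, the history $E=\partial^m\mathring f(\theta_i,z)[z^1,\dots,z^m]$ satisfies
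$$|E|_\infty\prec\sqrt D\prod_n|\mathsf T_{\theta_i}z^n|_\infty,\qquad|\mathsf wE|\prec\|\mathsf w\|\prod_n|\mathsf T_{\theta_i}z^n|_\infty.\tag{24}$$
The contribution of $F$ is covered by (18). Taking $\mathsf w=w\mathsf RJ_{l(i)}$ gives (a).

*(b)* The terms involving $Q$ and $F$ are again covered by (18). The remaining term is $N^{-1}\mathsf R\sum_j\mathsf S_jc_j$, where Lemma 8(a) gives
$$|c_{j,\alpha}|\prec[\mathsf T_jX']_2\prod_n|X_j^n|_j.$$
The first bound in (22) gives $\sum_j[\mathsf T_jX']_2^2\le CN\|X'\|^2$, and the second then proves (b).

*(c)* This follows from Lemma 8(c), (19) and Lemma 10.

*(d)* Write $\partial\Phi(0)=\mathsf R\mathsf K$. For fixed $\alpha$,
$$(\mathsf KX)_\alpha=\int\frac1N\sum_j\big(\mathsf M_j^{\alpha\beta}-\mathbb E\mathsf M_j^{\alpha\beta}\big)X_\beta\,d\mu_{\alpha\alpha}(\beta),\qquad\mathsf M_j^{\alpha\beta}=\mathsf S_j\Gamma_j^{\alpha\beta}\mathsf T_j.$$
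Here $\Gamma_j^{\alpha\beta}$ is the kernel of $\partial\Gamma(\bar e_j)$, whose norm has bounded moments by Lemma 8(b). The operators $\mathsf M_j=\mathsf M_j^{\alpha\beta}$ are independent and act on a Hilbert space of dimension at most $4N^2$. By (16) and Hölder's inequality,
$$\|\mathbb E\mathsf M_j^*\mathsf M_j\|+\|\mathbb E\mathsf M_j\mathsf M_j^*\|\le C\mathfrak l^CD,\qquad\big\|\|\mathsf M_j\|\big\|_{L^n}\le C_n\mathfrak l^CD.$$
In the first bound, one of $\mathsf T_j,\mathsf S_j^*$ acts on a deterministic vector, so only the other costs $\sqrt D$. Now (P2), Minkowski's inequality in $\beta$ and Markov's inequality with large $n$ show that $X\mapsto(\mathsf KX)_\alpha$ has norm $\prec\gamma$.

To make this uniform in $\alpha$, note from Lemma 8(d) and (19) that
$$\|(\mathsf KX)_\alpha-(\mathsf KX)_\beta\|_{\rm dy}\prec N^C\big(d(\alpha,\beta)\|X\|+\|X_\alpha-X_\beta\|_{\rm dy}\big).$$
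Partition $\mathcal I$ into polynomially many cells of diameter at most $N^{-C-1}$. In each cell choose an index $\beta$ with the latest step. For $\alpha$ in that cell, replacing $X_\beta$ by $X_\alpha$ neither changes $(\mathsf KX)_\alpha$ nor increases $\|X\|$. The norm of row $\alpha$ therefore exceeds that of row $\beta$ by at most $O_\prec(1/N)$. A union bound gives $\|\mathsf K\|\prec\gamma$.

The same use of (P2), for the vectors $\mathsf S_j\Gamma(\bar e_j)_\alpha$, and a net based on Lemma 8(c) give $\|\Xi\|\prec\gamma$. ∎

Part (a) gives $\|\partial\chi_i(0)\|\prec\gamma^2$. With (b) and (d), we obtain
$$\|\partial\Phi(X)\|+\|\partial\Phi^i(X)\|\prec\gamma+|X|_*\qquad\text{for }|X|_*\le1.\tag{25}$$

### 4.3 Leave-One-Neuron-Out

Let $\omega_i=\Delta-\Delta^i$ be the influence of neuron $i$. Recall that $\gamma\le N^{-\kappa/2}$.

**Proposition 14.** *The states $\Delta,\Delta^i,\Xi,\Xi^i$ are tame and are $O_\prec(\gamma)$ in $|\cdot|_*$. Moreover,*
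$$\|\omega_i\|\prec\frac{\sqrt D}N,\qquad|\omega_i|_*+|\zeta_i|_*+|\Delta-\Xi|_*+|\Delta^i-\Xi^i|_*\prec\gamma^2.\tag{26}$$

*Proof.* Iterate $X_{\nu+1}=\Phi(X_\nu)$ and $X^i_{\nu+1}=\Phi^i(X^i_\nu)$ from zero. We claim that, for each fixed $\nu$, these states have polynomially bounded Lipschitz constants and
$$|X_\nu|_*+|X_\nu^i|_*\prec\gamma,\qquad\|X_\nu-X_\nu^i\|\prec\sqrt D/N.$$

Assume this at $\nu$. Lemma 13(c) propagates the Lipschitz bound. Lemma 13(a), (d) and (25) give $\|X_{\nu+1}\|+\|X_{\nu+1}^i\|\prec\gamma$ and
$$\|X_{\nu+1}-X^i_{\nu+1}\|\le\|\Phi(X_\nu)-\Phi(X^i_\nu)\|+\|\chi_i(X^i_\nu)\|\prec\sqrt D/N.$$
Hence $|X_{\nu+1}-X^i_{\nu+1}|_*\prec\gamma^2$. Since $X^i_{\nu+1}$ is independent of $\theta_i$, (23) gives $|X_{\nu+1}^i|_i\prec\gamma$, and so $|X_{\nu+1}|_i\prec\gamma$. This holds for every $i$, which proves the claim at $\nu+1$.

By (25), $\|X_{\nu+1}-X_\nu\|\prec\gamma^{\nu+1}$. Take $\nu=\lceil12/\kappa\rceil$, so that this is $\prec N^{-6}$. With overwhelming probability, (25) makes $\Phi$ a contraction of the ball of radius $N^{-5}$ about $X_\nu$ into itself. By uniqueness, $\|\Delta-X_\nu\|\le N^{-5}$, and likewise $\|\Delta^i-X^i_\nu\|\le N^{-5}$. Since $\Xi=X_1$ and $\Xi^i=X_1^i$, only the last two bounds in (26) remain.

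By (25), $\|\Delta^i-\Xi^i\|=\|\Phi^i(\Delta^i)-\Phi^i(0)\|\prec\gamma^2$, so (23) gives $|\Delta^i-\Xi^i|_i\prec\gamma^2$. The identity $\Delta-\Xi=\Delta^i-\Xi^i+\omega_i-\zeta_i$ now yields $|\Delta-\Xi|_*\prec\gamma^2$, and then $|\Delta^i-\Xi^i|_*\prec\gamma^2$. ∎

**Proposition 15 (Influence of a Neuron).** *If $w$ is a linear functional independent of $\theta_i$, then*
$$w\,\omega_i=w\,\zeta_i+O_\prec(\|w\|\gamma/N).\tag{27}$$
*Also $\|\omega_i-\zeta_i\|\prec\gamma\sqrt D/N$. If $r=4$, there is a state $\omega_i'$ with $\mathbb E[\omega_i'\mid\theta_i]=0$ and*
$$\|\omega_i-\zeta_i-\omega_i'\|\prec\gamma^2\sqrt D/N.\tag{28}$$

*Proof.* The operator $\mathsf K_i=\partial\Phi^i(\Delta^i)$ is independent of $\theta_i$, and $\|\mathsf K_i\|\prec\gamma$. Subtracting the two fixed-point equations and using Lemma 13(b) gives
$$\omega_i=\chi_i(\Delta)+\mathsf K_i\omega_i+\mathsf r_i,\qquad\|\mathsf r_i\|\prec|\omega_i|_{*i}\sqrt D/N.\tag{29}$$
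Let $w'=w(I-\mathsf K_i)^{-1}$ if $\|\mathsf K_i\|\le1/2$, and $w'=0$ otherwise. Then $w'$ is independent of $\theta_i$, and $w\omega_i=w'\chi_i(\Delta)+w'\mathsf r_i$ with overwhelming probability. By Lemma 13(a),
$$|w\omega_i|\prec\|w\|\big(1+\sqrt D\,|\omega_i|_{*i}\big)/N.$$

Apply this to the functionals $\langle u_j,h_{l(j)-1,\alpha}\rangle$ and $\langle v_j,a_{l(j),\alpha}\rangle$, for $j\ne i$ and $\alpha$ in a net. Their norms are $\prec\sqrt D$. Since $\omega_i$ is tame,
$$|\omega_i|_{*i}\prec\sqrt D/N+\gamma^2|\omega_i|_{*i}.$$
The last term can be absorbed, so $\|\mathsf r_i\|\prec\gamma^2/N$. Now write
$$w\omega_i-w\zeta_i=w'(\chi_i(\Delta)-\chi_i(0))+(w'-w)\zeta_i+w'\mathsf r_i.$$
As $\|w'-w\|\prec\gamma\|w\|$, Lemma 13(a) proves (27). The bound on $\omega_i-\zeta_i$ follows directly from (29).

For $r=4$, put $\mathsf K_i'=\partial\Phi^i(0)+\partial^2\Phi^i(0)[\Xi^i,\cdot\,]$. Lemma 13(b) and (26) give $\|\mathsf K_i-\mathsf K_i'\|\prec\gamma^2$. The maps $\chi_j$ are independent and centred, and $\partial Q(0)=0$. Therefore
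$$\mathbb E\mathsf K_i'=\mathbb E\sum_{j\ne i}\partial^2\chi_j(0)[\zeta_j,\cdot\,],$$
which has norm $\prec\gamma^2$ by Lemma 13(b), (26) and (P4). Finally,
$$\chi_i(\Delta)=\zeta_i+\partial\chi_i(0)\Xi^i+O_\prec(\gamma^2\sqrt D/N).$$
Substituting in (29) proves (28) with $\omega_i'=\partial\chi_i(0)\Xi^i+(\mathsf K_i'-\mathbb E\mathsf K_i')\zeta_i$. Both terms are centred given $\theta_i$. ∎

## 5 Proof of the Main Theorems

Let $\hat\Delta=\Delta\mathbf 1_{\|\Delta\|\le1}$ and $\hat\Delta^i=\Delta^i\mathbf 1_{\|\Delta^i\|\le1}$. They equal $\Delta$ and $\Delta^i$ with overwhelming probability, and $\hat\Delta^i$ is independent of $\theta_i$. Define
$$\mathfrak m=\mathbb E\,\mathsf y(\bar Z+\hat\Delta).$$

The variables whose expectations we take below are built from deterministic smooth maps, from $\chi_j$ at truncated states, and from derivatives of $f$ at deterministic histories. By Lemma 8 and (16), all their moments are polynomially bounded. Thus (P4) converts bounds in $\prec$ into bounds in $L^n$.

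Fix $\alpha$ and an output coordinate $c$. Write $\varphi(X)=\mathsf y(\bar Z+X)_\alpha^c$ and $w=\partial\varphi(0)$, so that $w\Xi=G_\alpha^c/\sqrt N$.

### 5.1 Error Decomposition

Put $\Theta(X)=\varphi(X)-\varphi(0)-wX+wQ(X)$. This map is deterministic, with $\Theta(0)=0$ and $\partial\Theta(0)=0$. Its derivatives up to order $r$ are bounded, for the norm $|\cdot|_\infty$, on $\{|X|_\infty\le1\}$. The equation $\Delta=\Phi(\Delta)$ gives
$$\varphi(\Delta)-\varphi(0)=\Theta(\Delta)+\sum_iw\chi_i(\Delta).$$
Since $\mathbb E\chi_i(\hat\Delta^i)=0$, it follows that
$$\mathfrak m_\alpha^c-\varphi(0)=\mathbb E\Theta(\hat\Delta)+\sum_i\mathbb E\,w\big(\chi_i(\hat\Delta)-\chi_i(\hat\Delta^i)\big)+O(N^{-2}).\tag{30}$$

### 5.2 Proof of Theorem 3

**Step 1: The fluctuation.** Let $\Psi=\varphi(\hat\Delta)-w\Xi$ and $\Psi^i=\varphi(\hat\Delta^i)-w\Xi^i$. The functional $w_i=\partial\varphi(\hat\Delta^i)$ is independent of $\theta_i$, and $\|w_i-w\|\prec\gamma$. By (26), (27) and Lemma 13(a),
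$$\Psi-\Psi^i=w_i(\omega_i-\zeta_i)+(w_i-w)\zeta_i+O_\prec(D/N^2)=O_\prec(\gamma/N).$$
By (P3) and (P4), $\|\Psi-\mathbb E\Psi\|_{L^n}\prec\gamma/\sqrt N=\sqrt D/N$ for every $n$, uniformly in $\alpha$ and $c$. Minkowski's inequality gives the same bound for the $|\cdot|_{\bar2}$ norm over the coordinates. The families $y,\mathfrak m,G$ are tame by (19) and Proposition 14, so a net proves (13).

**Step 2: The size of the bias.** Applying Lemma 12 and (P2) to each of the $2D$ coordinates gives, at every depth $l$ and index $\beta$,
$$\|(\zeta_i)_{l,\beta}\|_{L^n}\le C_n\sqrt D/N,\qquad\|\Xi_{l,\beta}\|_{L^n}\le C_n\gamma.\tag{31}$$
By (26) and (P4), the second bound also holds for $\hat\Delta$.

By (18), each entry of the Taylor remainders of $\mathcal F$ and $\mathsf y$ at $\hat\Delta$ therefore has expected norm at most $C\gamma^2$. Since $w\mathsf R$ is bounded for $|\cdot|_\infty$, we obtain $|\mathbb E\Theta(\hat\Delta)|\le C\gamma^2$.

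Next, $|\omega_i|_i\prec\gamma^2$ and $|\omega_i-\zeta_i|_i\prec\gamma^3$. Lemma 13(a) thus gives
$$w\big(\chi_i(\Delta)-\chi_i(\Delta^i)\big)=w\,\partial\chi_i(0)\zeta_i+O_\prec(\gamma^3/N).$$
With $l=l(i)$, the main term equals $N^{-1}\big(\mathsf w_l\,\partial\mathring f(\theta_i,P_l\bar Z)[P_l\zeta_i]\big)_\alpha^c$. Test an entry of $\partial\mathring f[P_l\zeta_i]$ against a unit vector. Lemma 8(a), (16) and (31) bound its expectation by $C\sqrt D\cdot\sqrt D/N$. Hence
$$|\mathbb E\,w\,\partial\chi_i(0)\zeta_i|\le CD/N^2.\tag{32}$$
Since $\gamma\le N^{-\kappa/2}$, the error $O_\prec(\gamma^3)$ is at most $\gamma^2$ for large $N$. Now (30) and Lemma 11 give $|\mathfrak m-Y|_\infty\le C(1/L+\gamma^2)$.

**Step 3: The uniform rate.** Take $n=2\Lambda+2+\log(2/\delta)$, so that $4\le n\le C\log N$. Lemma 12, (P2) and Minkowski's inequality give
$$\big\||G_\alpha-G_\beta|_{\bar2}\big\|_{L^n}\le C\big(\sqrt n+n^CN^{1/n-1/2}\big)d(\alpha,\beta)\le C\sqrt n\,d(\alpha,\beta).$$
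Likewise, $\||G_\alpha|_{\bar2}\|_{L^n}\le C\sqrt n$. The set $\mathcal I_0$ has $2^{-j}$-nets of size $C2^{j(\Lambda+1)}$. Link each point of a net to its nearest point in the preceding one, and bound each maximum by an $\ell^n$ sum. This yields
$$\Big\|\max_{\mathcal I_0}|G_\alpha|_{\bar2}\Big\|_{L^n}\le C\sqrt n\sum_{j\ge0}2^{-j}2^{j(\Lambda+1)/n}\le C\sqrt n.$$
Markov's inequality gives the stated bound on $G$ with probability $1-\delta/2$. Combining it with Step 2 and with (13), used for $\varepsilon=\kappa/2$ and $b+1$, proves (14).

**Step 4: The limit law.** By Lemma 12, $\operatorname{Var}G_\alpha^c=(\sigma_\alpha^c)^2+O(1/L)$, and the variables $g^c_{l,\alpha}$ have bounded third moments. Lyapunov's theorem, or Chebyshev's inequality if $\sigma_*=0$, gives the limit law of $G_\alpha^c$. Step 1 transfers it to $\sqrt N(y^c_\alpha-\mathfrak m_\alpha^c)$. ∎

### 5.3 Proof of Theorem 4

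We evaluate both terms of (30) up to $O_\prec(\gamma^4)$.

**Step 1: The self-interaction.** Write $\chi_i(\Delta)-\chi_i(\Delta^i)=\int_0^1\partial\chi_i(\Delta^i+t\omega_i)\omega_i\,dt$ and expand the derivative at zero. By Lemma 13(a), (26) and (28),
$$w\big(\chi_i(\Delta)-\chi_i(\Delta^i)\big)=w\,\partial\chi_i(0)[\zeta_i+\omega_i']+w\,\partial^2\chi_i(0)[\Xi^i,\zeta_i]+O_\prec(\gamma^4/N).$$
The terms containing $\omega_i'$ and $\Xi^i$ have conditional mean zero given $\theta_i$. The sum in (30) is therefore $\sum_i\mathbb E\,w\,\partial\chi_i(0)\zeta_i+O_\prec(\gamma^4)$.

**Step 2: The curvature.** Put $\Theta_m=\partial^m\Theta(0)$. Since $\|\Delta\|\prec\gamma$ and $\|\Delta-\Xi\|\prec\gamma^2$,
$$\Theta(\hat\Delta)=\Theta_2[\Xi,\hat\Delta]-\tfrac12\Theta_2[\Xi,\Xi]+\tfrac16\Theta_3[\Xi,\Xi,\Xi]+O_\prec(\gamma^4).$$
By independence and centring, only diagonal terms contribute to the expectations of the second and third terms. The third has expectation $O(D^{3/2}/N^2)=O(\gamma^4)$, up to $\prec$. For the first, $\zeta_i$ is independent of $\hat\Delta^i$, so (28) gives
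$$\mathbb E\Theta_2[\Xi,\hat\Delta]=\sum_i\mathbb E\Theta_2[\zeta_i,\hat\Delta-\hat\Delta^i]=\sum_i\mathbb E\Theta_2[\zeta_i,\zeta_i]+O_\prec(\gamma^4).$$
Together with Step 1, this proves
$$\mathfrak m^c_\alpha-\varphi(0)=\frac1{2N^2}\sum_i\mathbb E\ddot y_i+O_\prec(\gamma^4),\qquad\ddot y_i:=N^2\big(\Theta_2[\zeta_i,\zeta_i]+2w\,\partial\chi_i(0)\zeta_i\big).\tag{33}$$
By (18), (31) and (32), $|\mathbb E\ddot y_i|\le CD$.

**Step 3: Removing the depth from the coefficient.** Let $l=l(i)$ and $s\in I_l$. The variable $\ddot y_i$ is the expression (9), with $Z^\infty,\mathcal F_\infty,\mathsf R_\infty,\mathsf w_s^\infty,X$ replaced by $\bar Z,\mathcal F,\mathsf R,\mathsf w_l,N\zeta_i$, and with evaluation at $s$ replaced by $P_l$.

The histories $z=Z^\infty(s)$ and $z'=P_l\bar Z$ are deterministic, $C$-Lipschitz and within $C/L$ of each other. A net gives $|\mathsf T_{\theta_i}(z-z')|_\infty\prec1/L$, and (24) applies on the segment joining them. Consequently,
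$$|\mathring f(\theta_i,z)|_\infty\prec\sqrt D,\qquad|\mathring f(\theta_i,z)-\mathring f(\theta_i,z')|_\infty\prec\sqrt D/L.$$
Lemma 11(b) now gives
$$\|X\|_{\rm BV}\prec\sqrt D,\qquad|\Pi X-N\zeta_i|_\infty+|X(s)-NP_l\zeta_i|_\infty\prec\sqrt D/L.$$
For the last bound, note that $X-J_s\mathring f$ is Lipschitz in depth, while $(J_s\mathring f)(s)=0=P_lJ_l\mathring f$.

By Lemma 11(a) and (b), the first two terms of (9) change by $O_\prec(D/L)$ under the replacements. In the third term, replace $\mathsf w^\infty_s$, $z$ and $X(s)$ one at a time. Since $|\mathsf T_{\theta_i}X(s)|_\infty\prec D$, Lemma 12 and (24) bound each change by $O_\prec(D/L)$.

Thus $\ddot y_i=\ddot Y_\alpha^c(s,\theta_i)+O_\prec(D/L)$, with thresholds uniform in $s$. Taking expectations and integrating over $s$ yields
$$\frac1{2ND}\sum_i\mathbb E\ddot y_i=\mathfrak b_\alpha^c+O_\prec(1/L).\tag{34}$$
Letting $L\to\infty$ with $M=1$ and $D$ fixed shows that $|\mathfrak b_\alpha^c|\le C$.

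Finally, $N^{\varepsilon'}\gamma^2/L\le L^{-2}+N^{2\varepsilon'}\gamma^4$. Hence (33), (34) and Lemma 11(c) give
$$\Big|\mathfrak m-Y-\frac{\mathfrak a}L-\frac DN\mathfrak b\Big|_\infty\le\frac C{L^2}+N^\varepsilon\gamma^4.$$
Together with (13), this is (15). ∎

### 5.4 Proof of the Corollaries

For Corollary 6, apply (15) at depths $L$ and $2L$. The terms in $\mathfrak a$ and $\mathfrak b$ cancel, and Theorem 3 bounds the two fluctuations.

For Corollary 5, interpolate the outputs piecewise constantly in time. At fixed $L,M,D$, continuous training is an ODE with a locally Lipschitz field. The risk decreases at a rate at least proportional to the squared speed, so the solution exists for all time. The Euler outputs $y^\eta$ therefore converge uniformly, for every initialisation.

The constant in (14) does not depend on $\eta$. Apply it with $\delta=1/4$ at two small step sizes $\eta,\eta'$. The two events intersect the event that $y^\eta$ and $y^{\eta'}$ are close, so
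$$\limsup_{\eta,\eta'\to0}\ \sup|Y^\eta-Y^{\eta'}|_{\bar2}\le C(1/L+N^{-1/2}+D/N).$$
The left side does not depend on $L$, so it vanishes and $Y^\eta$ converges. Fatou's lemma passes (14) to the limit. ∎

## 6 Conclusion & Future Research

To leading order, the output error of a trained deep ResNet consists of two deterministic biases and a Gaussian fluctuation, each computable from the mean ODE. This description is uniform in the step size and holds for all shapes with $D\le(LM)^{1-\kappa}$.

Our contraction argument needs $D/(LM)$ to be polynomially small, so it says nothing about the proportional regime $D\asymp LM$. The constants also grow with the training time. It would be useful to know how $\mathfrak a$ and $\mathfrak b$ behave over long runs, and how often their signs allow cancellation.

## Appendix A. Probabilistic Tools

**(P1)** With overwhelming probability, $\sum_j\langle\theta_j,e\rangle^2\le CN$ for all unit vectors $e$. Indeed, $\mathbb E\exp(\sum_j\langle\theta_j,e\rangle^2/\Lambda^2)\le2^N$ for each $e$, and the sphere has a $\frac12$-net of at most $5^{2D}\le5^{2N}$ points.

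**(P2)** Let $X_j$ be independent centred $d_1\times d_2$ matrices, $n\ge2$ and $n'=n+\log(d_1+d_2)$. For an absolute constant $C$,
$$\Big\|\big\|\textstyle\sum_jX_j\big\|\Big\|_{L^n}\le C\sqrt{n'}\Big(\big\|\sum_j\mathbb EX_jX_j^\top\big\|+\big\|\sum_j\mathbb EX_j^\top X_j\big\|\Big)^{1/2}+Cn'\Big(\sum_j\mathbb E\|X_j\|^n\Big)^{1/n}.$$
This is the matrix moment inequality [8, Theorem A.1], after symmetrisation and self-adjoint dilation.

**(P3)** Let $\Psi$ and $\Psi^i$ be functions of $(\theta_j)_j$, where $\Psi^i$ does not depend on $\theta_i$. For $n\ge2$,
$$\|\Psi-\mathbb E\Psi\|_{L^n}^2\le C_n\sum_i\|\Psi-\Psi^i\|_{L^n}^2.$$
The $i$-th Doob martingale increment of $\Psi$ equals that of $\Psi-\Psi^i$. The claim thus follows from Burkholder's square function inequality [7] and Minkowski's inequality.

**(P4)** Suppose that $X\prec x$ for a deterministic $x\ge N^{-C}$, and that $\|X\|_{L^n}\le N^{C_n}$ for all $n$. Then $\|X\|_{L^n}\prec x$ for every fixed $n$. This follows from the Cauchy–Schwarz inequality on the exceptional event.

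## Appendix B. Bounds on the Limiting Model

*Proof of Proposition 2.* Let $\Upsilon_k$ collect the neuron displacements $\vartheta_k(s,\theta)\in L^2(ds\,d\mathbb P)$ and the displacements of the two embeddings. The latter are divided by $\sqrt{\eta_{\rm in}}$ and $\sqrt{\eta_{\rm out}}$ and carry the Frobenius norm; a frozen embedding is omitted. Write $\Upsilon_{k+1}=\Upsilon_k+\eta_k\mathcal V_k$. We use two facts.

First, if $\|\Upsilon_k\|\le R$, then both passes at step $k$ exist, are unique and are bounded by some $B(R)$. To see this, put $o_s=1+\|\vartheta_k(s,\cdot)\|_{L^2}$. By the Cauchy–Schwarz inequality, both vector fields are $Co_s^2$-Lipschitz and have norm at most $Co_s^2$ at zero. Moreover, $\int o_s^2\,ds\le2+2R^2$.

Second, if the passes up to step $k$ are bounded by $B'$, then $\|\mathcal V_k\|\le C(B',T)$. All moments of the neuron displacements and velocities are also bounded, uniformly in depth. This follows from the growth bounds in the proofs of Lemmas 8 and 9.

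Alternating these facts proves existence and case 1. For case 2, take $T_0=1\wedge C(B(1),1)^{-1}$, so that $\|\Upsilon_k\|\le1$ by induction.

For case 3, let $\mathcal L$ be the risk and consider it along $\Upsilon_k+t\mathcal V_k$, for $0\le t\le\eta$. The moment bounds control the forward field and its first two derivatives in $(t,H)$. Hence $|\partial_t^2\mathcal L|\le C(B',T)$.

Differentiating $\langle A(s),\partial_tH(s)\rangle$ in $s$ shows that $\partial_t\mathcal L|_{t=0}=-\langle\mathcal V_k^{\rm id},\mathcal V_k\rangle$, where $\mathcal V_k^{\rm id}$ is the unclipped velocity. This is the adjoint computation of [4, Lemma 1]. The result is at most $-\|\mathcal V_k\|^2/\Lambda$, because $\operatorname{cl}(q)^2\le\Lambda q\operatorname{cl}(q)$ in the clipped case.

The initial risk is at most some $C_0(\Lambda)$, and $\mathcal L\ge0$. Therefore
$$\|\Upsilon_{k+1}\|^2\le T\sum_{j\le k}\eta\|\mathcal V_j\|^2\le\Lambda T\big(C_0+C(B',T)T\eta\big).$$
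Choose $R^2=\Lambda T(C_0+1)$, $B'=B(R)$ and $\eta_*=1/(TC(B',T))$. If $\eta\le\eta_*$, induction gives $\|\Upsilon_k\|\le R$ for all $k$. Otherwise $K\le T/\eta_*$, and case 1 applies. ∎

## Appendix C. An Explicit Example

Take one sample, one step of size $\eta$, frozen embeddings, $d_{\rm out}=1$, $\rho=\operatorname{cl}=\mathrm{id}$ and $\theta\sim\mathcal N(0,I_{2D})$. Let $h=W_{\rm in}x$ and $w=W_{\rm out}$ be unit vectors, with $c=-2\eta\langle w,h\rangle\ne0$ fixed. Use the loss $\ell(y)=\frac12(y-\langle w,h\rangle+1)^2$.

*Proof of Proposition 7.* At step $0$ we have $F=0$. At step $1$, the forward component of $F$ is $-2\eta A_0\langle H_0,H_1\rangle$, where subscripts now denote steps. Hence
$$\mathsf y(\bar Z)_1=w^\top\Big(I-\frac{2\eta}Lwh^\top\Big)^Lh=\langle w,h\rangle-\frac{2\eta}c\Big(\Big(1+\frac cL\Big)^L-1\Big),$$
and Lemma 11(c) gives $\mathfrak a_0=0$ and $\mathfrak a_1=\eta ce^c$.

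Now solve (8), writing $p=\langle u,h\rangle$ and $q=\langle v,w\rangle$. At step $0$,
$$H_0(t)=h+\lambda pv\mathbf 1_{t>s},\qquad A_0(t)=(1+\lambda pq)(w+\lambda qu\mathbf 1_{t<s}).$$
The output is $\langle w,h\rangle+\lambda pq$, so $\mathfrak b_0=0$ and $\sigma_0=1$.

With $\eta'=\eta(1+\lambda pq)$, integrating the rank-one linear equations on either side of $s$ gives the output at step $1$:
$$\big(w+\beta_{1-s}(h+\lambda pv)\big)^\top\Big[I+\lambda(v-\eta'pw)(u-\eta'qh)^\top+2\lambda\eta'wh^\top\Big]\big(h+\beta_s(w+\lambda qu)\big),$$
where
$$\beta_s=\frac{\exp\big(-2\eta's(\langle w,h\rangle+\lambda pq)\big)-1}{\langle w,h\rangle+\lambda pq}.$$

From now on evaluate $\beta_s=-2\eta(e^{cs}-1)/c$ at $\lambda=0$. The coefficient of $\lambda^2$ is
$$\beta_sq|u|^2\langle w+\beta_{1-s}h,\,v-\eta pw\rangle+\beta_{1-s}p|v|^2\langle u-\eta qh,\,h+\beta_sw\rangle+\beta_s\beta_{1-s}pq\langle u,v\rangle,$$
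plus a polynomial with bounded coefficients in the projections of $u,v$ on $h,w$. Its expectation is $D(\beta_se^{c(1-s)}+\beta_{1-s}e^{cs})+O(1)$. Integrating over $s$ gives the stated value of $\mathfrak b_1$. It is negative for large $D$, since $(c-1)e^c+1=\int_0^cte^t\,dt>0$.

If $c<0$, both biases are negative, and Theorem 4 gives
$$|y_1-Y_1|\ge C^{-1}(1/L+D/N)-O_{\mathbb P}(N^{-1/2}).$$
Since $\sigma_0=1$, part 3 of Theorem 3 shows that $\sqrt N|y_0-Y_0|$ is bounded away from zero in probability. These two estimates give the lower bound, and (14) gives the upper bound.

If $c>0$, the stated shape gives $\mathfrak a_1+(D/M)\mathfrak b_1=O(1/D)$ and $N\asymp L^3$. The claim then follows from (15). ∎
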